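# Lipschitz Efficient Compromise Arcs in Convex Quadratic Multicriteria Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $q$ concave quadratic functions be maximized on a polyhedron, and suppose that efficient points exist. Hirschberger showed that the associated Domination Problem is stable and constructed continuous efficient compromise arcs. The Hölder exponent of these arcs can be as small as $2^{1-q}$. We prove that the Domination Problem is Lipschitz lower semicontinuous and has a calm selection, and that any two efficient points are joined by a *Lipschitz* efficient compromise arc. If the data, the endpoints and the arc parameter are rational, an exact rational efficient compromise within $2^{-k}$ of the point on this arc can be computed in time polynomial in $k$ and the input length, with $q$ part of the input. Lipschitz arcs need not exist for concave quartic criteria.

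**Key words:** Calmness, Compromise arc, Domination problem, Multicriteria optimization, Polynomial time, Quadratic functions

## 1. Introduction

The subject of this paper is the Convex Quadratic Multicriteria Optimization Problem

$$\mathrm{QMP}:\ \max!\{f(x)\mid x\in X\},$$

in which $X\subset\mathbb R^n$ is a convex polyhedron and $f_1,\dots,f_q$ are concave quadratic. We assume throughout that an efficient point exists. A decision maker who insists on an outcome of at least $v$ restricts the choice to $X(v):=\{x\in X\mid f(x)\ge v\}$. Finding the efficient points in $X(v)$ is the *Domination Problem*. If two decision makers favor efficient points $x^0$ and $x^1$, an *efficient compromise arc* selects such a point continuously as $v$ moves along the segment from $f(x^0)$ to $f(x^1)$.

Guddat and Guerra [10] gave conditions under which Benson's method [4] produces such an arc. Hirschberger [11] removed these conditions for the QMP. He showed that the efficient outcomes above $v$ depend continuously on $v$, and obtained a continuous arc by choosing the outcome of least norm among the solutions of Benson's problem. This choice takes polynomial time once an exact solution of Benson's quadratically constrained problem is available. Arcwise connectedness of efficient sets is also known for convex compacta and some other sets [8, 14].

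These results are qualitative. The closest quantitative results known to us are the error bounds of Wang and Pang [19], of Borwein, Li and Yao [5], and of Yi, Li and Pong [22]. For $m$ convex quadratic inequalities, the last paper gives the Hölder exponent $2^{-\min\{m,n\}}$. Exponentially small exponents are unavoidable in such bounds. They also occur in Benson's method: for every choice of positive weights, the arc of [11] can grow like $t^{2^{1-q}}$ and pass through irrational points at rational $t$ (Example 6.1).

We show that other selections achieve the exponent 1 for every $q$. No constraint qualification, strict concavity, proper efficiency or boundedness of $X$ is required.

1. The leximin rule is a calm selection for the Domination Problem (Theorem 3.1). Consequently, the lower semicontinuity in [11] holds at a linear rate at each efficient point (Corollary 3.1).
2. Any two efficient points are joined by an efficient compromise arc which is Lipschitz in the compromise parameter, both in decision space and in outcome space (Theorem 4.1).
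3. For rational data, a rational and exactly efficient point of $X(v)$ can be found in polynomial time when some rational point of $X(v)$ is given (Theorem 5.1). For rational endpoints and parameter values, this yields exact efficient compromises arbitrarily close to the Lipschitz arc (Corollary 5.1).

Section 6 shows that "calm" cannot be replaced by "locally Lipschitz" in the first result. In the second, "Lipschitz" cannot be replaced by "differentiable", nor quadratic criteria by quartic ones.

## 2. Preliminaries

### 2.1. NOTATION

We write $\|\cdot\|$ for the Euclidean norm and $z_+$ for the componentwise positive part. A point *violates* a system of inequalities by at most $\rho$ if it satisfies each inequality up to an error $\rho$. Equations count as pairs of inequalities. The letter $K$ denotes positive constants which may change from line to line.

**DEFINITION 2.1.** A mapping $\varphi$ on a set $D\subset\mathbb R^m$ is *calm* at $\bar v\in D$ iff there is $K$ such that $\|\varphi(v)-\varphi(\bar v)\|\le K\|v-\bar v\|$ for all $v\in D$ near $\bar v$. It is *calm* iff this holds at every $\bar v\in D$, where $K$ may depend on $\bar v$.

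### 2.2. QUADRATIC MULTICRITERIA PROBLEMS

Let $X=\{x\mid Ax\le b\}$ and $f_i(x)=x^TC_ix+c^{iT}x+\gamma_i$, with $C_i$ symmetric and negative semidefinite. A point $x\in X$ is *efficient* iff $y\in X$ and $f(y)\ge f(x)$ imply $f(y)=f(x)$. Set $Z:=f(X)$, and let $E(Z)$ be the set of efficient outcomes. The set $V:=Z-\mathbb R^q_+$ is convex and consists of those $v$ with $X(v)\neq\emptyset$. For $v\in V$, put

$$Z(v):=V\cap(v+\mathbb R^q_+),\qquad E(Z(v)):=E(Z)\cap(v+\mathbb R^q_+).$$

We use the seminorms $|h|_i:=(-h^TC_ih)^{1/2}$ and $|h|_S:=(\sum_{i\in S}|h|_i^2)^{1/2}$ for $S\subset\{1,\dots,q\}$. They satisfy $\|C_ih\|\le\|C_i\|^{1/2}|h|_i$, and

$$f_i(x+h)=f_i(x)+\nabla f_i(x)^Th-|h|_i^2,\tag{1}$$

$$f_i\big(\tfrac12(x+y)\big)=\tfrac12\big(f_i(x)+f_i(y)\big)+\tfrac14|x-y|_i^2,\tag{2}$$

$$c^{iT}h=f_i(x+h)-f_i(x)+|h|_i^2-2x^TC_ih.\tag{3}$$

Define linear mappings $L_Sx:=(C_ix,c^{iT}x)_{i\in S}$ and $L:=L_{\{1,\dots,q\}}$. For $i\in S$, both $f_i(x)$ and $\nabla f_i(x)$ depend only on $L_Sx$. Conversely, if all $f_i$, $i\in S$, are constant on a convex set, then so is $L_S$, by (2) and (3). In particular,

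$$X(f(x))=\{y\in X\mid Ly=Lx\}\quad\text{if $x$ is efficient.}\tag{4}$$

### 2.3. AUXILIARY RESULTS

The first part of the next theorem is due to Hoffman [12]. For the rest see [18, Theorem 10.5].

**THEOREM 2.1.** *For every matrix $G$ there is $H>0$ with the following properties.*

(i) *If $Gy\le g$ is solvable and $x$ violates this system by at most $\rho$, then some solution $y$ satisfies $\|y-x\|\le H\rho$.*

(ii) *If $x$ maximizes a linear function on $\{y\mid Gy\le g\}$ and $\{y\mid Gy\le g'\}$ is nonempty, then the function has a maximizer $x'$ on the latter set with $\|x'-x\|\le H\|g'-g\|$.*

*For rational $G$, one can take $\log H$ polynomially bounded in the encoding length of $G$.*

Call a mapping *definable* iff its graph is described by a first-order formula in real constants, $+$, $\cdot$, $<$ and $\exp$. By Wilkie's theorem [20] and the monotonicity theorem [7, Chapters 3 and 7], every definable $\varphi:[0,1]\to\mathbb R$ admits a finite subdivision of $[0,1]$ such that $\varphi$ has a continuous monotone derivative on each open piece.

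**PROPOSITION 2.1.** *A calm definable mapping $\varphi:[0,1]\to\mathbb R^m$ is Lipschitz.*

*Proof.* We may take $m=1$. On each closed piece, $\varphi$ is continuous and either convex or concave. Its derivative therefore lies between the one-sided derivatives at the two ends, which are finite by calmness. □

**THEOREM 2.2.** (i) *A rational concave quadratic function which is bounded above on a nonempty rational polyhedron has a rational maximizer there, computable in polynomial time.*

(ii) *Let $\Pi$ be a nonempty rational polytope, and let a convex function $\Psi:\mathbb R^n\to\mathbb R$ be given by an oracle evaluating it to any prescribed accuracy. Given a rational Lipschitz constant of $\Psi$ on the unit neighborhood of $\Pi$ and a rational $\eta>0$, a rational $x\in\Pi$ with $\Psi(x)\le\min_\Pi\Psi+\eta$ can be computed in oracle-polynomial time.*

Part (i) is from [13]. Part (ii) is [9, Theorem 4.3.13], applied in the affine hull of $\Pi$ and followed by a projection onto $\Pi$.

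## 3. Stability of the Domination Problem at a Linear Rate

We begin with three consequences of Hoffman's theorem. The first deals with unbounded $X$.

**LEMMA 3.1.** *Let $\bar x\in X$ and $R\ge0$. There is $K$ such that for each $x\in X$ with $f_i(x)\ge f_i(\bar x)-R$, $i=1,\dots,q$, some $y\in X$ satisfies $Ly=Lx$ and $\|y-\bar x\|\le K$. If the data, $\bar x$ and $R$ are rational, $\log K$ is polynomially bounded in their encoding length.*

*Proof.* Put $h:=x-\bar x$ and $\tau:=|h|_{\{1,\dots,q\}}$. By (3),

$$c^{iT}h\ge|h|_i^2-R-K\tau,\qquad i=1,\dots,q.\tag{5}$$

Since also $Ah\le b-A\bar x$ and $\|C_ih\|\le K\tau$, the vector $h$ violates the system

$$Au\le0,\qquad C_iu=0,\quad c^{iT}u\ge0\quad(i=1,\dots,q)$$

by at most $K(1+\tau)$. Every solution $u$ has $c^{iT}u=0$ for all $i$, for otherwise adding $u$ would improve an efficient point. Theorem 2.1(i) thus gives $|c^{iT}h|\le K(1+\tau)$.

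Summing (5), we get $\tau^2\le K(1+\tau)$. Hence $\tau\le K$ and $\|Lh\|\le K$. Now apply Theorem 2.1(i) at $\bar x$ to the system $Ay\le b$, $Ly=Lx$. All constants arise from the dimensions, norms of the input and Hoffman constants by a bounded number of arithmetic operations, which proves the last assertion. □

It follows that $V$ is closed and that $f(X(v))$ and $Z(v)$ are compact. Moreover, $f$ and its gradients are bounded on $X(v)$, uniformly for $v$ in a bounded set.

An error bound fixes a system and moves the point. In the next lemma, the point is fixed and the right-hand side moves. Its qualitative counterpart is classical (cf. [3]).

**LEMMA 3.2.** *Let $\varphi_1,\dots,\varphi_m$ be concave quadratic (possibly affine) and $\bar x\in\mathbb R^n$. There are $K,\rho_0>0$ such that every solvable system $\varphi_l(x)\ge\beta_l$, $l=1,\dots,m$, which $\bar x$ violates by at most $\rho\le\rho_0$, has a solution within distance $K\rho$ of $\bar x$.*

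*Proof.* Write $\varphi_l(\bar x+e)=\varphi_l(\bar x)+a^{lT}e-\|R_le\|^2$, and let $\bar x+h$ be a solution. Consider the following linear system in $e$, with absolute values taken componentwise:

$$a^{lT}e\ge\min\{a^{lT}h,2\rho\},\qquad-|R_lh|\le R_le\le|R_lh|,\qquad l=1,\dots,m.$$

Its matrix does not depend on $h$ or $\rho$. It is solved by $h$, and $0$ violates it by at most $2\rho$. So it has a solution $e$ with $\|e\|\le2H\rho$.

If $a^{lT}h\le2\rho$, then $\varphi_l(\bar x+e)\ge\varphi_l(\bar x+h)\ge\beta_l$. Otherwise,

$$\varphi_l(\bar x+e)\ge\varphi_l(\bar x)+2\rho-4H^2\|R_l\|^2\rho^2\ge\varphi_l(\bar x)+\rho\ge\beta_l,$$

provided that $4H^2\|R_l\|^2\rho_0\le1$. □

**LEMMA 3.3.** *Let $\bar x\in X$. There is $K$ with the following property. If $x\in X$, $S\subset\{1,\dots,q\}$, $0\le\rho\le1$ and*

$$|f_i(x)-f_i(\bar x)|+|x-\bar x|_i\le\rho,\qquad i\in S,$$

*then some $y\in X$ satisfies $\|y-x\|\le K\rho$ and $f_i(y)=f_i(\bar x)$, $i\in S$.*

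*Proof.* By (3), $\|L_S(x-\bar x)\|\le K\rho$. Apply Theorem 2.1(i) at $x$ to the system $Ay\le b$, $L_Sy=L_S\bar x$. □

The *leximin order* compares two vectors lexicographically after sorting their components increasingly, as in Schmeidler's nucleolus [17]. A nonempty compact convex set has exactly one leximin maximum [1, Theorems 1 and 2].

**DEFINITION 3.1.** For $v\in V$, let $\Lambda(v)$ be the point $z\in Z(v)$ for which $z-v$ is leximin maximal.

Raising a component improves a vector in this order, so $\Lambda(v)\in E(Z(v))$.

**PROPOSITION 3.1.** *Let $v\in V$ and $s:=\Lambda(v)-v$. Partition $\{1,\dots,q\}$ into $S$ and $T\ne\emptyset$, and put $m:=\min_{j\in T}s_j$. Suppose that*

$$y\in X,\qquad f_i(y)\ge v_i+s_i\ \ (i\in S),\qquad f_j(y)\ge v_j+m\ \ (j\in T).\tag{6}$$

*Then $f_j(y)=v_j+m$ holds for at least as many $j\in T$ as $s_j=m$ does.*

*Proof.* Define $s'_i:=s_i$ on $S$ and $s'_j:=f_j(y)-v_j$ on $T$. Then $v+s'\in Z(v)$, and $s$ and $s'$ have the same components below $m$. If $s'$ had fewer components equal to $m$, it would exceed $s$ in the leximin order. □

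**THEOREM 3.1.** *Let $X$ be a convex polyhedron, $f$ be concave quadratic and $E(Z)\neq\emptyset$. Then $\Lambda:V\to E(Z)$ is calm.*

*Proof.* Fix $\bar v\in V$ and $\bar x\in X$ with $f(\bar x)=\Lambda(\bar v)$. Let $v\in V$ with $\varepsilon:=\|v-\bar v\|$ small, and choose $x\in X$ with $f(x)=\Lambda(v)$. Put $s:=f(x)-v$ and $\bar s:=f(\bar x)-\bar v$. We show by induction on $r=0,\dots,q$ that there is a set $S$ of $r$ indices with

$$|f_i(x)-f_i(\bar x)|+|x-\bar x|_i=O(\varepsilon),\qquad i\in S.\tag{7}$$

The set may depend on $v$, but the constants depend on neither $v$ nor $x$. The case $r=0$ is trivial, and the case $r=q$ proves the theorem.

Let $S$ satisfy (7) and have complement $T\ne\emptyset$. Put $m:=\min_Ts_j$ and $\bar m:=\min_T\bar s_j$, and take $y$ from Lemma 3.3. By Proposition 3.1 at $\bar v$, some $j\in T$ has $f_j(y)\le\bar v_j+\bar m$. The gradients at $x$ are bounded, so $f(y)-f(x)=O(\varepsilon)$. Therefore

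$$m\le\bar m+O(\varepsilon).$$

Together with (7), this shows that $\bar x$ violates (6) by $O(\varepsilon)$. Since $x$ solves (6), Lemma 3.2 provides a solution $x'$ with $\|x'-\bar x\|=O(\varepsilon)$.

The midpoint $x''$ of $x$ and $x'$ also solves (6), and $f_j(x'')>v_j+m$ for each $j\in T$ with $s_j>m$. By Proposition 3.1, $f_j(x'')=v_j+m$ for every $j\in T$ with $s_j=m$. For such a $j$, identity (2) forces $f_j(x')=f_j(x)$ and $|x'-x|_j=0$. Hence (7) holds for $S\cup\{j\}$. □

**COROLLARY 3.1.** *Under the assumptions of Theorem 3.1, the Domination Problem is Lipschitz lower semicontinuous. More precisely, for each efficient $\bar x$ there are $K,\delta>0$ such that, whenever $v\in V$ and $\rho:=\|(v-f(\bar x))_+\|\le\delta$, some efficient $x\in X(v)$ satisfies*

$$\|x-\bar x\|+\|f(x)-f(\bar x)\|\le K\rho.$$

*Proof.* Lemma 3.2 gives $x'\in X(v)$ with $\|x'-\bar x\|=O(\rho)$. The outcome $z:=\Lambda(f(x'))\ge v$ is efficient. Since $\Lambda(f(\bar x))=f(\bar x)$, Theorem 3.1 gives $\|z-f(\bar x)\|=O(\rho)$. A second application of Lemma 3.2 yields the required $x\in X(z)$. □

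This contains the stability result [11, Corollary 3.1]. Indeed, $E(Z)$ is the fixed point set of $\Lambda$ and hence closed, so the locally bounded mapping $v\mapsto E(Z(v))$ is upper semicontinuous as well.

**COROLLARY 3.2.** *Under the assumptions of Theorem 3.1, $t\mapsto\Lambda((1-t)v^0+tv^1)$ is Lipschitz on $[0,1]$ for all $v^0,v^1\in V$.*

*Proof.* The mapping is calm and definable, so Proposition 2.1 applies. □

## 4. Application to Compromise Arcs

Let $x^0,x^1$ be efficient, and set

$$v(t):=(1-t)f(x^0)+tf(x^1),\qquad y(t):=(1-t)x^0+tx^1\in X(v(t)).$$

An efficient point in $X(v(t))$ is an *efficient $t$-compromise*. An *efficient compromise arc* is a continuous path $x(t)$, $t\in[0,1]$, from $x^0$ to $x^1$ such that each $x(t)$ is an efficient $t$-compromise. Its image under $f$ is then an efficient compromise arc in the sense of [11].

Corollary 3.2 already gives a Lipschitz arc of outcomes. However, leximin maxima are defined by nested problems whose errors can propagate (cf. [1]). We now construct a Lipschitz arc whose outcomes come from a single convex problem. It uses power utilities, which are known to approximate the leximin rule [15], with an exponent that grows logarithmically towards the ends of the arc.

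For $v\in V$, let $J=J(v)$ be the set of $j$ such that $f_j(x)>v_j$ for some $x\in X(v)$. Its complement $I=I(v)$ indexes the singular inequalities in the sense of [19]. By Section 2.2, $L_I$ is constant on $X(v)$. Hence the polyhedron

$$Y(v):=\{x\in X\mid L_Ix=L_I\bar x\}$$

is independent of the choice of $\bar x\in X(v)$ and contains $X(v)$. On it, $f_i=v_i$ for all $i\in I$. By averaging, there are $x^*\in X(v)$ and $\sigma>0$ with

$$f_j(x^*)\ge v_j+\sigma,\qquad j\in J.\tag{8}$$

For $p\ge1$, and with $0^{-p}:=\infty$, consider

$$\mathrm{MP}^p(v):\ \min!\Big\{\sum_{j\in J}(f_j(x)-v_j)^{-p}\ \Big|\ x\in X(v)\Big\}.$$

**PROPOSITION 4.1.** *The problem $\mathrm{MP}^p(v)$ is solvable, and its solutions are efficient and share one outcome $z^p(v)$. The vector $s:=z^p(v)-v$ satisfies $s_j\ge\sigma/q$ for $j\in J$. Every solution maximizes $\sum_{j\in J}\nu_jf_j$ on $Y(v)$, where $\nu_j:=s_j^{-p-1}$.*

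*Proof.* Solvability follows from compactness of $f(X(v))$. Since $\xi\mapsto\xi^{-p}$ is strictly decreasing and strictly convex, and the $f_i$, $i\in I$, are constant on $X(v)$, the optimal outcome is efficient and unique. Comparison with $x^*$ gives $s_j^{-p}\le q\sigma^{-p}$.

In particular, the constraints with $j\in J$ are inactive, so each solution is a local minimizer on $Y(v)$. Its first-order condition is the optimality condition for the concave function $\sum_J\nu_jf_j$ on $Y(v)$. □

The next lemma is in the spirit of Yen [21], to whom the Lipschitz property of projections is due.

**LEMMA 4.1.** *Let $Y=\{u\mid Gu\le g\}$ and $Y'=\{u\mid Gu\le g'\}$ be nonempty.*

(i) *If $x$ maximizes $a^Tu$ on $Y$ and $x'$ maximizes $a'^Tu$ on $Y'$, then*
$$(a-a')^T(x'-x)\le H\|a-a'\|\,\|g-g'\|.$$

(ii) *If $x$ and $x'$ are the projections of $y$ onto $Y$ and of $y'$ onto $Y'$, then*
$$\|x'-x\|\le2\|y'-y\|+H\|g-g'\|.$$

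*Proof.* (i) The system $x+u\in Y$, $x'-u\in Y'$ is solved by $u=0$, and $x'-x$ violates it by at most $\|g-g'\|$. Thus it has a solution $u$ within $H\|g-g'\|$ of $x'-x$, where $H$ is the Hoffman constant of the matrix formed by $G$ and $-G$. Optimality gives $a^Tu\le0\le a'^Tu$, and the claim follows.

(ii) Apply (i) with $a=y-x$ and $a'=y'-x'$. Since $x'-x=(a-a')+(y'-y)$, we obtain $\|a-a'\|\le\|y'-y\|+H\|g-g'\|$. □

Now define

$$p(t):=2\log_2\frac1{t(1-t)},\qquad z(t):=z^{p(t)}(v(t)),\qquad0<t<1,$$

and $z(0):=f(x^0)$, $z(1):=f(x^1)$. Let $x(t)$ be the projection of $y(t)$ onto the polyhedron $X(z(t))$.

**THEOREM 4.1.** *Let $X$ be a convex polyhedron, $f$ be concave quadratic, and $x^0,x^1$ be efficient. Then $x(t)$ is an efficient compromise arc from $x^0$ to $x^1$, and both $x(t)$ and $z(t)=f(x(t))$ are Lipschitz on $[0,1]$.*

*Proof.* By Proposition 4.1, $x(t)$ is an efficient $t$-compromise, and clearly $x(0)=x^0$, $x(1)=x^1$.

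Let $t,t^*\in(0,1)$ and $x^*\in X(v(t^*))$. A suitable convex combination of $x^*$ with $x^0$ or $x^1$ has outcome at least
$$v(t)+t(1-t)\big(f(x^*)-v(t^*)\big).$$
Hence $I$ and $J$ do not depend on $t\in(0,1)$, and $\sigma$ in (8) can be chosen locally uniformly in $t$. The polyhedra $Y(v(t))=\{x\in X\mid L_Ix=L_Iy(t)\}$ have a fixed matrix and a right-hand side affine in $t$. If $J=\emptyset$, then $x(t)=y(t)$, so assume $J\ne\emptyset$.

*Step 1: $z$ is calm at $t_0\in(0,1)$.* Let $\varepsilon:=|t-t_0|$ be small. Put $x:=x(t_0)$ and $x':=x(t)$, and let $s,\nu$ and $s',\nu'$ be the corresponding vectors from Proposition 4.1. Set

$$h:=x'-x,\qquad\Delta^2:=\|s'-s\|^2+|h|_J^2,$$
$$a:=\sum_{j\in J}\nu_j\nabla f_j(x),\qquad a':=\sum_{j\in J}\nu'_j\nabla f_j(x').$$

The numbers $s'_j$, $j\in J$, stay in a compact subset of $(0,\infty)$. By the mean value theorem,

$$\nu_j-\nu'_j=\kappa_j(s'_j-s_j)+O(\varepsilon),\qquad1/K\le\kappa_j\le K.$$

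Consequently $\|a-a'\|=O(\Delta+\varepsilon)$. Using (1) at $x$ and at $x'$, together with $f_j(x')-f_j(x)=s'_j-s_j+O(\varepsilon)$, we find

$$\begin{aligned}(a-a')^Th&=\sum_{j\in J}\Big[(\nu_j-\nu'_j)\big(f_j(x')-f_j(x)\big)+(\nu_j+\nu'_j)|h|_j^2\Big]\\&\ge\Delta^2/K-K\varepsilon(\Delta+\varepsilon).\end{aligned}$$

By Lemma 4.1(i), the left side is at most $K\varepsilon(\Delta+\varepsilon)$. Thus $\Delta=O(\varepsilon)$.

*Step 2: $z$ is calm at $0$ and $1$.* By symmetry, it suffices to treat small $t>0$. Put $x:=x(t)$ and $s:=z(t)-v(t)$, so that $s_i=0$ for $i\in I$. We show by induction on $r$ that the $r$ smallest of the numbers $s_j$, $j\in J$, are $O(t)$.

Let $S\subset J$ consist of their indices, suppose that $T:=J\setminus S\ne\emptyset$, and put $m:=\min_Ts_j$. We must prove $m=O(t)$. This is clear if $m\le2s_i$ for some $i\in S$. Otherwise, the choice of $p(t)$ gives

$$\nu_j\le2^{-p(t)}\nu_i\le t^2\nu_i,\qquad i\in S,\ j\in T.\tag{9}$$

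The system
$$x'\in Y(v(t)),\qquad f_i(x')\ge f_i(x)\quad(i\in S)$$
is solved by $x$, and $x^0$ violates it by $O(t)$. Lemma 3.2 gives a solution $x'$ with $\|x'-x^0\|=O(t)$. The constant is uniform because there are only finitely many sets $S$.

Since $x$ maximizes $\sum_J\nu_jf_j$ on $Y(v(t))$, comparison with the midpoint of $x$ and $x'$ yields

$$\sum_{j\in J}\nu_j|x-x'|_j^2\le2\sum_{j\in J}\nu_j\big(f_j(x)-f_j(x')\big)\le K\max_{j\in T}\nu_j.$$

In the last step, the terms with $j\in S$ are nonpositive, and $f(x)$ and $f(x')$ are bounded. By (9), $|x-x'|_i=O(t)$, and hence $|x-x^0|_i=O(t)$, for $i\in S$. For $i\in I$ we have $|x-x^0|_i=|y(t)-x^0|_i=O(t)$. Moreover, $f_i(x)-f_i(x^0)=O(t)$ on $S\cup I$.

Lemma 3.3 now provides $u\in X$ with $\|u-x\|=O(t)$ and $f_i(u)=f_i(x^0)$ for $i\in S\cup I$. As $x^0$ is efficient, some $j\in T$ has $f_j(u)\le f_j(x^0)$. The gradients at $x$ are bounded, so

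$$m\le f_j(x)-v_j(t)\le f_j(x^0)-v_j(t)+O(t)=O(t).$$

*Step 3: $x$ is Lipschitz.* Let $t_0\in[0,1]$. By calmness of $z$ and Lemma 3.2, for $t$ near $t_0$ there is $u(t)\in X(z(t))$ with $\|u(t)-x(t_0)\|=O(|t-t_0|)$. By (4),
$$X(z(t))=\{x\in X\mid Lx=Lu(t)\},$$
so Lemma 4.1(ii) shows that $x(\cdot)$ is calm at $t_0$. Finally, $x(\cdot)$ is definable, since $J$ is fixed and $\xi^{-p}=\exp(-p\ln\xi)$. By Proposition 2.1, $x(\cdot)$ is Lipschitz, and hence so is $z=f\circ x$. □

On the grid $t=i/N$, consecutive compromises thus differ by $O(1/N)$. The proof gives no explicit value for the Lipschitz constant.

## 5. Exact Computation of Efficient Compromises

In this section the input consists of rational data $A,b,f$, a rational $v$, a rational $\bar x\in X(v)$, a rational $\theta\in(0,\frac14]$, and $k\in\mathbb N$. Let $\ell$ be $k$ plus the encoding length of the input. Set $p:=2\log_2(1/\theta)$, $z:=z^p(v)$ and $Y:=Y(v)$, and let $x^\circ$ be the projection of $\bar x$ onto $X(z)$.

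From now on, $K$ stands for numbers $2^{P(\ell)}$, where the polynomial $P$ does not depend on the instance. We first identify the singular inequalities by a reduction of the kind introduced by Abrams and Kerzner [2].

**LEMMA 5.1.** *The set $I(v)$ can be computed in polynomial time, and (8) holds with $\sigma=1/K$.*

*Proof.* Let $M:=\{i\mid f_i(\bar x)=v_i\}$, and let $A_0$ consist of the rows of $A$ active at $\bar x$. We maintain a set $N\subset I(v)$, initially empty. By (1) and the constancy of $L_I$ on $X(v)$, the cone

$$\Gamma:=\{h\mid A_0h\le0,\ \ \nabla f_i(\bar x)^Th\ge0\ (i\in M),\ \ C_ih=0\ (i\in N)\}$$

contains $X(v)-\bar x$. For each $i\in M\setminus N$, use linear programming to look for $h^i\in\Gamma$ with $\nabla f_i(\bar x)^Th^i\ge1$. If there is none, then $f_i\le v_i$ on $X(v)$ by (1). In that case, add $i$ to $N$ and repeat.

After at most $q$ additions, all required $h^i$ exist. Their sum $h\in\Gamma$ has polynomial encoding length. For a suitable $\tau=1/K$, the point $x^*:=\bar x+\tau h$ retains half the slack of every constraint inactive at $\bar x$, and

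$$f_i(x^*)\ge v_i+\tau-\tau^2|h|_i^2\ge v_i+\tau/2,\qquad i\in M\setminus N.$$

Since $h\in\Gamma$, we also have $x^*\in X$ and $f_i(x^*)\ge v_i$ for $i\in N$. Hence $N=I(v)$, and (8) holds as claimed. □

If $J=\emptyset$, then $x^\circ=\bar x$ is efficient and nothing remains to be computed. Assume $J\ne\emptyset$. Lemmas 3.1 and 5.1, Proposition 4.1 and $p=O(\ell)$ give

$$\|x^\circ\|\le K,\qquad1/K\le s_j\le K,\qquad1/K\le\nu_j\le K\quad(j\in J).\tag{10}$$

**LEMMA 5.2.** *Given a rational $\eta\in(0,1)$, one can compute rational $\tilde x\in Y$ and $\tilde\nu$ with*

$$\|\tilde x\|\le K,\qquad\|f(\tilde x)-z\|\le\eta,\qquad\|\tilde\nu-\nu\|\le\eta$$

*in time polynomial in $\ell$ and the encoding length of $\eta$.*

*Proof.* Take $\alpha=1/K$ with $2\alpha\le s_j$ for $j\in J$. Let $\psi(\xi):=\xi^{-p}$ for $\xi\ge\alpha$, continued to the left by its tangent. Then $\Psi:=\sum_J\psi(f_j-v_j)$ is convex on $\mathbb R^n$ and can be evaluated to a prescribed accuracy in polynomial time.

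For $x\in Y$ and $s':=f(x)-v$, Proposition 4.1 gives $\sum_J\psi'(s_j)(s'_j-s_j)\ge0$. Also $\psi''\ge1/K$ on $(s_j-\alpha,s_j+\alpha)$. By convexity,

$$\Psi(x)-\Psi(x^\circ)\ge\frac1K\sum_{j\in J}\min\{|s'_j-s_j|,\alpha\}^2.$$

Intersect $Y$ with a box $[-K,K]^n$ containing $x^\circ$. On the unit neighborhood of this polytope, $\Psi$ has a Lipschitz constant of the form $K$. Theorem 2.2(ii) therefore yields $\tilde x$ with $f(\tilde x)$ as close to $z$ as required. Using accuracy $\eta/K$, we obtain $\tilde\nu_j$ by rounding $(f_j(\tilde x)-v_j)^{-p-1}$. □

The point $\tilde x$ need not be efficient. Nor does it suffice to maximize $\sum_J\tilde\nu_jf_j$, because a small change of weights may move the maximizers far away or destroy them. We therefore correct point and weights together, following the idea of the Brøndsted–Rockafellar theorem [6].

**ALGORITHM 5.1.**

(i) Compute $J$ and $Y$. If $J=\emptyset$, return $\bar x$. Otherwise compute $\tilde x$ and $\tilde\nu$.

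(ii) Compute a maximizer $x'$ on $Y$ of
$$\sum_{j\in J}\Big[\tilde\nu_jf_j(x)-\tfrac12\big(\nabla f_j(\tilde x)^T(x-\tilde x)\big)^2\Big].$$
Set $d_j:=\nabla f_j(\tilde x)^T(x'-\tilde x)$ and $\mu_j:=\tilde\nu_j-d_j$ for $j\in J$.

(iii) Among the maximizers of $\sum_J\mu_jf_j$ on $Y$, compute the point $\hat x$ nearest to $x'$.

(iv) Return the projection of $\bar x$ onto $\{x\in X\mid Lx=L\hat x\}$.

**THEOREM 5.1.** *Let a rational QMP with $E(Z)\ne\emptyset$ be given, together with rational $v$, $\bar x\in X(v)$ and $\theta\in(0,\frac14]$, and $k\in\mathbb N$. For a suitable $\eta=2^{-P(\ell)}$, Algorithm 5.1 runs in time polynomial in $\ell$ and returns a rational efficient point of $X(v)$ within distance $2^{-k}$ of $x^\circ$.*

*Proof.* The constants $K$ below do not depend on $\eta$. We impose finitely many conditions of the form $\eta\le1/K$, the first being that $2\tilde\nu_j-\nu_j\ge\nu_j/2$ for all $j\in J$. All sums run over $J$.

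*Step* (ii). The objective is concave, and it is bounded above by (1). So $x'$ exists. With $h:=x'-\tilde x$, the gradient of the objective at $x'$ is

$$w=\sum\big[\tilde\nu_j\nabla f_j(x')-d_j\nabla f_j(\tilde x)\big]=\sum\big[\mu_j\nabla f_j(x')+2d_jC_jh\big],$$

and $w^T(x-x')\le0$ for $x\in Y$. Taking $x=\tilde x$ gives

$$\|d\|^2+2\sum\tilde\nu_j|h|_j^2\le\tilde\nu^Td.$$

On the other hand, (1) and Proposition 4.1 give

$$\nu^Td-\sum\nu_j|h|_j^2=\sum\nu_j\big(f_j(x')-f_j(\tilde x)\big)\le\sum\nu_j\big(z_j-f_j(\tilde x)\big)\le K\eta.$$

Adding the two inequalities, we obtain
$$\|d\|^2+\sum(2\tilde\nu_j-\nu_j)|h|_j^2\le\eta\|d\|+K\eta.$$
Hence $\|d\|+|h|_J\le K\sqrt\eta$, and for small $\eta$,

$$\mu_j\ge1/K,\qquad\|\nabla f_j(x')\|\le K\quad(j\in J),\qquad\|f(x')-z\|\le K\sqrt\eta.\tag{11}$$

*Step* (iii). If $x'+u\in Y$, then $w^Tu\le0$. By (1) and the Cauchy–Schwarz inequality,

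$$\begin{aligned}\sum\mu_j\big(f_j(x'+u)-f_j(x')\big)&\le-2\sum d_jh^TC_ju-\sum\mu_j|u|_j^2\\&\le K\eta|u|_J-|u|_J^2/K.\end{aligned}\tag{12}$$

Thus $\sum\mu_jf_j$ is bounded above on $Y$. It has a maximizer $x''$, and $|x''-x'|_J\le K\eta$.

Consider the slices of $Y$ obtained by fixing all $C_jx$, $j\in J$. On each slice, $\sum\mu_jf_j$ differs from the linear function $\sum\mu_jc^{jT}x$ by a constant. By (12), $x'$ is optimal in its slice. Theorem 2.1(ii), whose constant does not depend on the linear function, yields an optimal point in the slice of $x''$ within $K\eta$ of $x'$. That point is optimal on $Y$, so $\|\hat x-x'\|\le K\eta$.

By (11), $\|f(\hat x)-z\|\le K\sqrt\eta$. For small $\eta$, (10) then gives $\hat x\in X(v)$. A point dominating $\hat x$ would lie in $X(v)\subset Y$ and have the same values $f_i$, $i\in I$. It would therefore increase $\sum\mu_jf_j$, which is impossible. So $\hat x$ is efficient.

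*Step* (iv). The output has outcome $f(\hat x)$ and is thus an efficient point of $X(v)$. Comparing $x^\circ$ with the midpoint of $x^\circ$ and $\hat x$, we get

$$\sum\nu_j|\hat x-x^\circ|_j^2\le2\sum\nu_j\big(z_j-f_j(\hat x)\big)\le K\sqrt\eta.$$

By (3), (10) and $L_I\hat x=L_Ix^\circ$, this implies $\|L(\hat x-x^\circ)\|\le K\eta^{1/4}$. By (4) and Lemma 4.1(ii), the output lies within $K\eta^{1/4}$ of $x^\circ$. This is at most $2^{-k}$ for small $\eta$.

*Running time.* By (2), the set of maximizers in (iii) is the rational polyhedron

$$\Big\{x\in Y\ \Big|\ C_jx=C_jx''\ (j\in J),\ \ \sum\mu_jc^{jT}(x-x'')=0\Big\},$$

where $x''$ is any rational maximizer. Steps (ii)–(iv) thus consist of four convex quadratic programs. The claim follows from Lemmas 5.1 and 5.2 and Theorem 2.2(i). □

**COROLLARY 5.1.** *Let the QMP, the efficient points $x^0,x^1$ and $t\in[0,1]$ be rational. A rational efficient $t$-compromise within $2^{-k}$ of the point $x(t)$ of Theorem 4.1 can be computed in time polynomial in $k$ and the input length.*

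*Proof.* The cases $t=0$ and $t=1$ are trivial. Otherwise apply Theorem 5.1 with $v=v(t)$, $\bar x=y(t)$ and $\theta=t(1-t)$. □

## 6. Sharpness of the Results

The first example is built on a familiar chain of inequalities (cf. [5]).

**EXAMPLE 6.1** (Benson's arc need not be Lipschitz). Let $q\ge2$, $n=q-1$, $X=[0,1]^n$ and

$$f_1=-x_1^2,\qquad f_i=x_{i-1}-x_i^2\quad(2\le i\le n),\qquad f_q=x_n.$$

The points $x^0=0$ and $x^1=(1,\dots,1)$ are efficient, and $v(t)=(-t,0,\dots,0,t)$. The set $X(v(t))$ has the componentwise greatest element $(t^{1/2},t^{1/4},\dots,t^{2^{-n}})$.

Benson's problem maximizes $\lambda^Tf=\sum_{i=1}^n(\lambda_{i+1}x_i-\lambda_ix_i^2)$ on $X(v(t))$ for a fixed $\lambda>0$. This function increases strictly in each variable near $0$, so for small $t$ the greatest element is the only solution. Its last criterion equals $t^{2^{1-q}}$. Since $E(Z(v(0)))=\{0\}$, the example also shows that upper semicontinuity, in contrast to Corollary 3.1, need not hold at a linear rate.

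**EXAMPLE 6.2** (No Lipschitz arc for quartic criteria). On $\mathbb R^2$, let $\varphi(x):=x_1^2(1-x_2)+\|x\|^4$. Its Hessian dominates

$$\begin{pmatrix}2-2x_2+4\|x\|^2&-2x_1\\-2x_1&4\|x\|^2\end{pmatrix}.$$

The upper left entry is at least $7/4$, and the determinant is at least $7\|x\|^2-4x_1^2\ge0$. So $\varphi$ is convex.

Take $X=[0,1]^2$ and $f=(x_1,x_2,-\varphi)$, with efficient points $x^0=(0,0)$ and $x^1=(1,1)$. An efficient point with $x_2\le1/8$ must satisfy
$$\partial\varphi/\partial x_2=4x_2\|x\|^2-x_1^2\ge0,$$
since otherwise increasing $x_2$ would improve it. This gives $x_1^2\le8x_2^3$. Every efficient $t$-compromise has $x_1\ge t$, and therefore
$$f_2=x_2\ge\min\{\tfrac18,\tfrac12t^{2/3}\}.$$
Hence no efficient compromise arc is Lipschitz, even in outcome space.

**EXAMPLE 6.3** (No differentiable arc). Let $X=\{x\in\mathbb R^2\mid x_2\le-|x_1|\}$, $f=(x_1,-x_1,x_2)$, $x^0=(-1,-1)$ and $x^1=(1,-1)$. The only efficient $t$-compromise is $(2t-1,-|2t-1|)$.

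Robinson [16] observed that solutions of nonlinear programs can be calm without being Lipschitz. The same happens for the Domination Problem.

**EXAMPLE 6.4** (No locally Lipschitz selection). Let $X=[0,1]^2$ and

$$f=\big(x_1,\ -x_1-x_2^2,\ -x_1-(x_1-x_2)^2,\ x_2\big).$$

For $0\le\beta\le\alpha\le1$, put
$$v^{\alpha,\beta}:=\big(\alpha,\ -\alpha-\beta^2,\ -\alpha-(\alpha-\beta)^2,\ 0\big).$$
A point of $X(v^{\alpha,\beta})$ satisfies $x_1\ge\alpha$, $x_2\le\beta$ and $x_1-x_2\le\alpha-\beta$. Hence $X(v^{\alpha,\beta})=\{(\alpha,\beta)\}$. The levels $v^{\alpha,0}$ and $v^{\alpha,\alpha}$ are at distance $\sqrt2\,\alpha^2$, whereas their unique efficient outcomes differ by $\alpha$ in the last component. Thus no selection of $v\mapsto E(Z(v))$ is Lipschitz near $0$.
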